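# On the minimax rate of sliced mutual information estimation without smoothness, with application to independence testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced mutual information (SMI) is the average mutual information between random $k$-dimensional projections of two random vectors. Known guarantees for estimating it reach the parametric rate only under smoothness assumptions. We show that dimension can replace smoothness. Up to logarithmic factors, the minimax rate is $n^{-1/2}+n^{-(\beta-k)/(\beta+k)}$, where the parameter $\beta$ *increases* with the dimension of the data. For $\beta>3k$ the rate is exactly $n^{-1/2}$. The result holds over Sobolev balls of every order $s\ge0$. It also holds, with constants free of the ambient dimension, over a class that constrains only the two marginals, so that no density is needed and one vector may be a function of the other. A single estimator, which does not know $\beta$, attains all these rates. It yields confidence intervals and an independence test whose sample size does not depend on the ambient dimension.

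## 1 Introduction

Mutual information is a standard measure of dependence in representation learning, but it is hard to estimate in high dimension. It is also typically infinite between a continuous input and a deterministic feature of that input. Goldfeld and Greenewald (2021) and Goldfeld et al. (2022) proposed a scalable substitute. For $(X,Y)\sim P$ on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, the *sliced mutual information* is
$$\mathrm{SI}(P):=\mathbb E_{A,B}\,I(A^\top X;B^\top Y),$$
where $A$ and $B$ span independent, uniformly random $k$-dimensional subspaces. The original definition has $k=1$.

The case for SMI is statistical, yet to our knowledge its minimax rate has not been determined outside smooth classes where it is $n^{-1/2}$. Existing analyses assume that $P$ is smooth and let each slice inherit that smoothness. For $k=1$ and smoothness $s\le2$, this gives the rate $n^{-s/(s+2)}$ up to logarithms. That guarantee vanishes as $s\to0$, and it does not apply to data on manifolds or to deterministic features.

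In this paper we determine the rate. A random slice is much smoother than $P$, although only on average over the slice, and its density may vanish. We therefore use a held-out log-likelihood estimator. Its bias is controlled by the average Kullback–Leibler (KL) risk of a density estimate, and we bound that risk without any lower bound on the density.

**Contributions.**

* *(i)* We give an estimator with error $O(n^{-1/2})+\widetilde O(n^{-(\beta-k)/(\beta+k)})$, where $\beta$ is the effective dimension defined in Section 2. For $k=1$, the rate is $n^{-1/2}$ for compactly supported square-integrable densities once $d_x,d_y\ge4$. It is also $n^{-1/2}$ for *every coupling* of two marginals with bounded densities on compact manifolds of dimension at least $7$.
* *(ii)* We prove a lower bound that matches up to logarithms. It holds even when the marginals are known, and it remains sharp when SMI is known to be small. Thus $\beta=3k$ is the threshold for the parametric rate.
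* *(iii)* We derive asymptotic confidence intervals and sample complexity bounds for independence testing.

**Outline of the paper.** Section 2 introduces the distribution classes and the estimator. Section 3 states the upper and lower bounds, and Section 4 applies them to inference. Appendix A contains all proofs.

## Related work

**Estimation of sliced information measures.** Goldfeld and Greenewald (2021) obtain the rate $n^{-s/(s+2)}$ over Lipschitz balls by applying the entropy estimator of Han et al. (2020) to each slice. Goldfeld et al. (2022) obtain the parametric rate with a neural estimator when the log density ratio has $k+3$ bounded derivatives. Related guarantees under regularity assumptions appear in Nuradha and Goldfeld (2022) and, for the maximum over slices, in Tsur et al. (2023). Semenenko et al. (2025) discuss the limitations of SMI as a dependence measure. Our subject is only its estimation.

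**Entropy and density estimation.** Averaging an estimated log-density over held-out data goes back to Györfi and van der Meulen (1987). This is the first-order Von Mises estimator studied by Kandasamy et al. (2015) and by Jamshidi et al. (2023), who threshold it to test conditional independence. The latter two works assume smooth densities bounded away from zero.

Our density estimate uses a convex, log-concave link, as in Paninski (2004), and hyperbolic cross approximation (Dũng et al., 2018). Its analysis uses the penalized likelihood argument of Barron and Cover (1991) and a Hellinger-to-KL conversion like that of Wong and Shen (1995). Our lower bound uses moment matching (Lepski et al., 1999; Wu and Yang, 2016; Han et al., 2020). The added difficulty here is that separate perturbations overlap after projection, so the functional is not additive.

**Smoothness of projections.** It is classical that typical projections of a measure of large dimension have Sobolev densities (Kaufman, 1968; Peres and Schlag, 2000). The corresponding estimates for the Radon transform are in Natterer (1986). Theorem 1 adapts these arguments to a pair of projections, and we claim no novelty for the principle.

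## 2 Background on slices and held-out estimation

We fix $k\le\min(d_x,d_y)$ and observe $2n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $n\ge3$. We write $|\cdot|$ for the Euclidean norm, $\mathcal F\mu(\zeta)=\int e^{i\zeta\cdot z}\mu(dz)$ for the Fourier transform, and $H^2(f,q)=\int(\sqrt f-\sqrt q)^2$. For $\zeta=(\xi,\eta)\in\mathbb R^k\times\mathbb R^k$, let
$$\langle\zeta\rangle:=(1+|\xi|)(1+|\eta|).$$

### 2.1 Slices and distribution classes

A *slice* is a pair $\Theta=(A,B)$ such that $A/\sqrt{d_x}$ and $B/\sqrt{d_y}$ are independent, uniformly random orthonormal $k$-frames. The scaling does not affect mutual information. Let $P_\Theta$ be the law of $(A^\top X,B^\top Y)$ given $\Theta$.

**Definition 1 (Energy class).** Let $0<\alpha_x<d_x$, $0<\alpha_y<d_y$ and $L\ge1$, and let $(X',Y')$ be an independent copy of $(X,Y)$. The class $\mathcal E(\alpha_x,\alpha_y,L)$ consists of all $P$ for which
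$$\mathbb E e^{|X|},\qquad \mathbb E e^{|Y|},\qquad \mathbb E|X-X'|^{-\alpha_x},\qquad \mathbb E|Y-Y'|^{-\alpha_y}$$
are at most $L$. Its *effective dimension* is $\beta:=(1/\alpha_x+1/\alpha_y)^{-1}$.

**Remark 1.** This definition places no restriction on the dependence between $X$ and $Y$. The energy $\mathbb E|X-X'|^{-\alpha}$ is finite if $X$ has a bounded density on a compact smooth manifold of dimension greater than $\alpha$.

The energy also need not grow with the dimension. If $\sqrt d\,X\in\mathbb R^d$ has density at most $K^d$, then $\mathbb P(|X-X'|\le t)\le(K\sqrt{2\pi e}\,t)^d$. The energy is then at most $2(K\sqrt{2\pi e})^\alpha$ for all $d\ge2\alpha$.

**Definition 2 (Sobolev class).** For $s\ge0$, the class $\mathcal H(s,L)$ consists of all $P$ supported in the product of the two unit balls and satisfying
$$\iint|\mathcal FP(u,v)|^2(1+|u|+|v|)^{2s}\,du\,dv\le L.$$
Its *effective dimension* is $\beta:=\min\{d_x+2s,\ d_y+2s,\ s+(d_x+d_y)/2\}$.

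The case $s=0$ asks only for a square-integrable density.

**Assumption 1.** The class $\mathcal P$ is one of these two classes, and $\beta>k$.

Constants $c,C>0$ may change from line to line. For the energy class they depend only on $(k,\alpha_x,\alpha_y,L)$, and **not on $d_x$ or $d_y$**. For the Sobolev class they depend on $(k,s,L,d_x,d_y)$. We set
$$r_n:=n^{-\frac{\beta-k}{\beta+k}},\qquad \rho_n:=r_n(\log n)^{4k+3}.$$

### 2.2 The estimator

**Density estimate.** Suppose we are given $Z_1,\dots,Z_n\in\mathbb R^{2k}$. Let $R=\log^2n$ and $Q=[-R,R]^{2k}$. For each $D\in\{1,2,4,\dots\}$ with $D\le n$, let $V_D$ be the space of real trigonometric polynomials with frequencies in
$$\Lambda_D:=\Big\{\zeta\in\tfrac{\pi}{2R}\mathbb Z^{2k}:\langle\zeta\rangle^k\le D\Big\}.$$
Counting over dyadic ranges of $1+|\xi|$ gives $K_D:=\dim V_D\le CR^{2k}D\log(2D)$. Define the link
$$\sigma_\tau(t):=\begin{cases}t,&t\ge\tau,\\ \tau e^{t/\tau-1},&t<\tau.\end{cases}$$
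It is convex and $1$-Lipschitz. Its logarithm is concave and $1/\tau$-Lipschitz.

Among all $D$ and all $q=\sigma_{D/n}\circ v$ with $v\in V_D$ and $\|v\|_{L^2(2Q)}\le n$, let $\tilde q$ minimize
$$\int_Qq-\frac1n\sum_{i:Z_i\in Q}\log q(Z_i)+\mathrm{pen}(D),\qquad \mathrm{pen}(D):=\frac{12K_D\log(nK_D)}n.\tag{1}$$
Set $\tilde q=0$ outside $Q$. Let $g=g_1\otimes g_2$, where $g_1=g_2$ is the density on $\mathbb R^k$ proportional to $(1+|u|)^{-k-1}$. The density estimate is
$$\hat f:=\Big(1-\frac1n\Big)\frac{\tilde q}{\int\tilde q}+\frac gn.\tag{2}$$

**SMI estimate.** For a slice $\Theta$, let $\hat f_\Theta$ be the estimate (2) computed from the projections of the first $n$ observations. Let $\hat f_{\Theta,1}$ and $\hat f_{\Theta,2}$ be its marginals, and put
$$\hat\iota_\Theta(u,v):=\log\frac{\hat f_\Theta(u,v)}{\hat f_{\Theta,1}(u)\hat f_{\Theta,2}(v)}.$$
Draw a fresh slice $\Theta_i=(A_i,B_i)$ for each remaining observation, and output
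$$\widehat{\mathrm{SI}}:=\frac1n\sum_{i=n+1}^{2n}\hat\iota_{\Theta_i}(A_i^\top X_i,B_i^\top Y_i).\tag{3}$$

**Remark 2.** The estimator uses no parameter of the class. For each $D$, problem (1) is convex, and its size does not depend on $d_x$ or $d_y$. All bounds below include the Monte Carlo error from sampling the slices.

## 3 Minimax rates for sliced mutual information

We first quantify the smoothness of a random slice and then bound the risk of $\hat f$. Together these give the upper bound, which we then show to be sharp.

### 3.1 Smoothness and density estimation on a random slice

For a probability measure or density $\mu$ on $\mathbb R^{2k}$, define
$$S(\mu):=\int|\mathcal F\mu(\zeta)|^2\langle\zeta\rangle^{\beta-k}\,d\zeta.$$

**Theorem 1 (Smoothness of a random slice).** *Under Assumption 1, $\mathbb E_\Theta S(P_\Theta)\le C$ for all $P\in\mathcal P$. In particular, almost every $P_\Theta$ has a density $f_\Theta$, and $\mathbb E_\Theta\|f_\Theta\|_2^2\le C$.*

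**Theorem 2 (Hellinger risk of $\hat f$).** *Let $\beta>k$, and let $Z_1,\dots,Z_n$ be independent draws from any density $f$ on $\mathbb R^{2k}$. With $C$ depending only on $k$ and $\beta$,*
$$\mathbb EH^2(f,\hat f)\le C\big(S(f)+\log^{4k+2}n\big)r_n+C\int_{Q^c}f.$$

This bound is affine in $S(f)$. It can therefore be averaged over slices, even though individual slices may be arbitrarily rough.

### 3.2 Upper bound

Let $\iota_\Theta=\log\big(f_\Theta/(f_{\Theta,1}\otimes f_{\Theta,2})\big)$ be the true information density. Let $\mathrm{SI}^\circ$ be the oracle obtained by using $\iota$ in place of $\hat\iota$ in (3). It is an average of i.i.d. variables with mean $\mathrm{SI}(P)$.

**Theorem 3 (Risk of $\widehat{\mathrm{SI}}$).** *Under Assumption 1, every $P\in\mathcal P$ satisfies $\mathrm{SI}(P)\le C$ and $\mathbb E|\widehat{\mathrm{SI}}-\mathrm{SI}^\circ|\le C\rho_n$. Moreover,*
$$\mathbb E\big|\widehat{\mathrm{SI}}-\mathrm{SI}(P)\big|\le C\rho_n+\frac C{\sqrt n}\min\Big\{1,\sqrt{\mathrm{SI}(P)}\,\log n\Big\}.$$

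**Remark 3.** The dependence on $\mathrm{SI}(P)$ matters because SMI is often small in high dimension (Goldfeld et al., 2022). For large $\beta$ and nearly independent vectors, the error is close to $1/n$.

### 3.3 Lower bound

**Theorem 4 (Minimax lower bound).** *Under Assumption 1, suppose $L\ge L_0$. Here $L_0$ depends only on $(k,\alpha_x,\alpha_y)$ for the energy class, and on $(k,s,d_x,d_y)$ for the Sobolev class. For all $n\ge C$ and all $I_{\max}\in[2r_n\log n,\,1]$,*
$$\inf_T\ \sup_{P\in\mathcal P:\ \mathrm{SI}(P)\le I_{\max}}\mathbb E|T-\mathrm{SI}(P)|\ \ge\ c\left(\frac{r_n}{\log^3n}+\sqrt{\frac{I_{\max}}n}\right).$$
*The infimum is over all estimators, including those given both marginals of $P$.*

Theorems 3 and 4 immediately give the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 4,*
$$c\Big(n^{-1/2}+\frac{r_n}{\log^3n}\Big)\le\inf_T\sup_{P\in\mathcal P}\mathbb E|T-\mathrm{SI}(P)|\le C\big(n^{-1/2}+r_n\log^{4k+3}n\big).$$
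*The minimax risk is of order $n^{-1/2}$ if $\beta>3k$, and is polynomially larger if $\beta<3k$.*

For $k=1$, the corollary gives the following rates.

| Assumption | $\beta$ | Rate is $n^{-1/2}$ if | Otherwise, up to logarithms |
|---|---|---|---|
| Marginal energies of order $\alpha>2$, any coupling | $\alpha/2$ | $\alpha>6$ | $n^{-(\alpha-2)/(\alpha+2)}$ |
| $L^2$ density, $d=\min(d_x,d_y)\ge2$ | $d$ | $d\ge4$ | $n^{-(d-1)/(d+1)}$ |
| Sobolev order $s>0$, $d_x=d_y=d$ | $d+s$ | $d+s>3$ | $n^{-(d+s-1)/(d+s+1)}$ |

In the last row, one more dimension in each vector is worth exactly one more derivative.

**Remark 4.** After rescaling, the Lipschitz balls of order $s$ used by Goldfeld and Greenewald (2021) lie in Sobolev balls of every order $s'<s$. For $k=1$ and $s>0$, we have $\beta>1+s$ unless $d_x=d_y=1$. Hence, for every $0<s<2$, Theorem 3 improves their exponent $s/(s+2)$ unless both variables are scalar.

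## 4 Application: confidence intervals and independence testing

**Corollary 2 (Confidence intervals).** *Under Assumption 1, let $\beta>3k$, and fix $P\in\mathcal P$ for which $\iota_\Theta(A^\top X,B^\top Y)$ has positive variance. Let $\hat s$ be the empirical standard deviation of the summands in (3). Then $\sqrt n(\widehat{\mathrm{SI}}-\mathrm{SI}(P))/\hat s$ converges in law to $\mathcal N(0,1)$.*

For finite-sample guarantees at confidence $1-\delta$, split the data into $2\lceil4\log(1/\delta)\rceil+1$ equal batches. Let $\widehat{\mathrm{SI}}_{\rm med}$ be the median of the estimates from these batches.

**Corollary 3 (Sample complexity).** *Under Assumption 1, let $\varepsilon,\delta\in(0,1/2)$. Each of the following holds with probability at least $1-\delta$, for every $P\in\mathcal P$.*

1. *If $\beta>3k$, then $C\varepsilon^{-2}\log(1/\delta)$ observations ensure $|\widehat{\mathrm{SI}}_{\rm med}-\mathrm{SI}(P)|\le\varepsilon$.*
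2. *The test that rejects when $\widehat{\mathrm{SI}}_{\rm med}>\varepsilon/2$ decides correctly between independence and $\mathrm{SI}(P)\ge\varepsilon$, given*
$$C\Big(\varepsilon^{-1}\log^{4k+3}(1/\varepsilon)\Big)^{\frac{\beta+k}{\beta-k}}\log(1/\delta)$$
*observations.*

Over the energy class, neither sample size depends on the ambient dimension. We do not claim that the testing bound is optimal, since testing can be easier than estimation.

## 5 Conclusion

We determined the minimax exponent for estimating SMI over energy classes and Sobolev balls. Above the threshold $\beta=3k$, we determined the risk up to constants. Higher intrinsic dimension makes the problem easier, and sufficiently high dimension gives the parametric rate with no assumption on the dependence.

Three questions remain open: the exact logarithmic factors when $\beta\le3k$, the exponent below the threshold for smaller classes such as Hölder balls, and the best dependence of the constants on $k$.

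## A Proofs

### A.1 Proof of Theorem 1

Note that $\mathcal FP_\Theta(\xi,\eta)=\mathcal FP(A\xi,B\eta)$. Since $\langle\zeta\rangle\ge1$, the second assertion follows from the first by Plancherel's theorem.

*The energy class.* For $a,b\in\{k,\beta\}$, let
$$J_{a,b}:=\mathbb E\iint|\mathcal FP(A\xi,B\eta)|^2|\xi|^{a-k}|\eta|^{b-k}\,d\xi\,d\eta.$$
Then $\mathbb ES(P_\Theta)\le C\sum_{a,b}J_{a,b}$.

Take independent $\kappa_x,\kappa_y>0$, independent of $\Theta$, with $d_x\kappa_x^2\sim\chi^2_{d_x}$ and $d_y\kappa_y^2\sim\chi^2_{d_y}$. For fixed $\xi$, the vector $\kappa_xA\xi$ is $\mathcal N(0,|\xi|^2I)$, and similarly for $\kappa_yB\eta$. Since $|\mathcal FP|^2$ is the characteristic function of $(X-X',Y-Y')$,
$$\mathbb E|\mathcal FP(\kappa_xA\xi,\kappa_yB\eta)|^2=\mathbb E\exp\Big(-\tfrac12|\xi|^2|X-X'|^2-\tfrac12|\eta|^2|Y-Y'|^2\Big).$$
Integrate against $|\xi|^{a-k}|\eta|^{b-k}$ and rescale on both sides. Tonelli's theorem gives
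$$\mathbb E\kappa_x^{-a}\;\mathbb E\kappa_y^{-b}\;J_{a,b}=c_ac_b\,\mathbb E\big[|X-X'|^{-a}|Y-Y'|^{-b}\big],\qquad c_a:=\int_{\mathbb R^k}e^{-|\xi|^2/2}|\xi|^{a-k}d\xi.$$
The first two factors are at least $1$ by Jensen's inequality, because $\mathbb E\kappa_x^2=\mathbb E\kappa_y^2=1$. On the right, apply Hölder's inequality with the conjugate exponents $\alpha_x/\beta$ and $\alpha_y/\beta$. As $a,b\le\beta$ and $L\ge1$, the expectation is at most $L$. Hence $J_{a,b}\le c_ac_bL$.

*The Sobolev class.* For $F\ge0$, polar coordinates give
$$\mathbb E\int_{\mathbb R^k}F(A\xi)\,d\xi=c\int_{\mathbb R^{d_x}}F(u)|u|^{k-d_x}du.$$
Let $W_x(u)=|u|^{k-d_x}(1+|u|)^{\beta-k}$, and define $W_y$ likewise. Then
$$\mathbb ES(P_\Theta)\le C\iint|\mathcal FP(u,v)|^2W_x(u)W_y(v)\,du\,dv.$$

Choose even, smooth, compactly supported $\chi_x,\chi_y$ equal to $1$ on the unit balls, and let $\chi=\chi_x\otimes\chi_y$. Since $P=\chi P$, Cauchy–Schwarz gives $|\mathcal FP|^2\le C\,|\mathcal FP|^2*|\mathcal F\chi|$.

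The weight $W_x$ is locally integrable, and it is of order $|u|^{\beta-d_x}$ at infinity. Since $\mathcal F\chi_x$ decays rapidly, $(W_x*|\mathcal F\chi_x|)(u)\le C(1+|u|)^{\beta-d_x}$. The same holds for $y$, so
$$\mathbb ES(P_\Theta)\le C\iint|\mathcal FP(u,v)|^2(1+|u|)^{\beta-d_x}(1+|v|)^{\beta-d_y}\,du\,dv.$$
The definition of $\beta$ gives $(\beta-d_x)_++(\beta-d_y)_+\le2s$. The last integral is therefore at most $L$. ∎

### A.2 Proof of Theorem 2

Write $S=S(f)$. Since $H^2\le2$ and $r_n\ge1/n$, we may assume $S\le n^2$. Let $D_*$ be the largest power of two not exceeding $n^{2k/(\beta+k)}$.

*Approximation in $L^2$.* Fix a smooth $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]^{2k}$ and supported in $(-2,2)^{2k}$. Put $\chi=\chi_0(\cdot/R)$. The norm $\|\mathcal F\chi\|_1$ does not depend on $R$, so
$$|\mathcal F(\chi f)|^2\le C\,|\mathcal F\chi|*|\mathcal Ff|^2.$$
We also have $\langle\zeta\rangle\le\langle\zeta'\rangle\langle R(\zeta-\zeta')\rangle$ and $\mathcal F\chi=R^{2k}\mathcal F\chi_0(R\,\cdot)$. Summing over $\zeta\in\frac\pi{2R}\mathbb Z^{2k}$ gives
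$$
\begin{aligned}
&(4R)^{-2k}\sum_\zeta\langle\zeta\rangle^{\beta-k}|\mathcal F(\chi f)(\zeta)|^2\\
&\quad\le C\int|\mathcal Ff(\zeta')|^2\langle\zeta'\rangle^{\beta-k}\sum_\zeta\langle R(\zeta-\zeta')\rangle^{\beta-k}|\mathcal F\chi_0(R(\zeta-\zeta'))|\,d\zeta'\le CS.
\end{aligned}
$$
The last step holds because the inner sum evaluates a fixed rapidly decaying function on a translate of $\frac\pi2\mathbb Z^{2k}$.

Let $v_*$ be the orthogonal projection of $\chi f$ onto $V_{D_*}$ in $L^2(2Q)$. By Parseval's identity,
$$\|v_*\|_{L^2(2Q)}\le\|f\|_2\le n,\qquad\int_Q(f-v_*)^2\le CS\,D_*^{-(\beta-k)/k}.\tag{4}$$

*Approximation in KL.* Let $\mathrm{kl}(a,q)=a\log(a/q)-a+q$. We claim that for $a\ge0$ and $t\in\mathbb R$,
$$\mathrm{kl}(a,\sigma_\tau(t))\le\tau+(a-t)^2/\tau.\tag{5}$$
If $t\ge\tau$, then $\log x\le x-1$ gives the bound $(a-t)^2/t$. If $t<\tau$, it gives
$$\mathrm{kl}(a,\sigma_\tau(t))=a\log\frac a\tau-\frac{at}\tau+\sigma_\tau(t)\le\frac{a(a-t-\tau)}\tau+\tau.$$
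This is at most $\tau$ when $a-t\le\tau$. Otherwise we use $a\le a-t+\tau$ to bound it by $(a-t)^2/\tau$. This proves (5).

By (4) and (5), the feasible function $q_*=\sigma_{D_*/n}\circ v_*$ satisfies
$$
\begin{aligned}
\int_Q\mathrm{kl}(f,q_*)+\mathrm{pen}(D_*)&\le\frac{\mathrm{vol}(Q)D_*}n+CS\,nD_*^{-\beta/k}+\mathrm{pen}(D_*)\\
&\le C(S+\log^{4k+2}n)\,r_n.
\end{aligned}\tag{6}
$$

*Bounding the estimation error.* For a positive continuous function $q$ on $Q$, define
$$h^2(q)=\int_Q(\sqrt f-\sqrt q)^2,\qquad\Delta(q)=\frac1n\sum_{i:Z_i\in Q}\log\frac{f(Z_i)}{q(Z_i)}+\int_Q(q-f).$$
Minimizing (1) is equivalent to minimizing $\Delta(q)+\mathrm{pen}(D)$. We have $\mathbb E\Delta(q)=\int_Q\mathrm{kl}(f,q)$, and
$$\mathbb Ee^{-n\Delta(q)/2}=\Big(1+\int_Q(\sqrt{fq}-f)\Big)^ne^{-\frac n2\int_Q(q-f)}\le e^{-nh^2(q)/2}.\tag{7}$$

Every $v\in V_D$ satisfies $\|v\|_\infty\le\sqrt{K_D}\|v\|_{L^2(2Q)}$. The feasible ball in $V_D$ therefore has an $n^{-2}$-net in the supremum norm with at most $(3n^3\sqrt{K_D})^{K_D}\le(nK_D)^{4K_D}$ points.

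Let $M$ be the maximum of $h^2(q')-\Delta(q')-\mathrm{pen}(D)$ over all $D$ and all $q'=\sigma_{D/n}\circ v'$ with $v'$ in the corresponding net. By (7),
$$\mathbb Ee^{nM/2}\le\sum_D(nK_D)^{-2K_D}\le1.$$
Jensen's inequality then gives $\mathbb EM\le0$.

Let $\tilde D$ be the selected value of $D$, and let $q'$ come from a net point nearest to the selected polynomial. The Lipschitz properties of the link give $|\tilde q-q'|\le n^{-2}$ and $|\log\tilde q-\log q'|\le1/n$ on $Q$. Since $\mathrm{vol}(Q)\le Cn$,
$$
\begin{aligned}
h^2(\tilde q)\le2h^2(q')+\frac Cn&\le2\big(M+\Delta(\tilde q)+\mathrm{pen}(\tilde D)\big)+\frac Cn\\
&\le2\big(M+\Delta(q_*)+\mathrm{pen}(D_*)\big)+\frac Cn.
\end{aligned}
$$
Taking expectations and using (6) yields $\mathbb Eh^2(\tilde q)\le C(S+\log^{4k+2}n)r_n$.

*Completing the proof.* We have $H^2(f,\tilde q)=h^2(\tilde q)+\int_{Q^c}f$. For $\bar q=\tilde q/\int\tilde q$,
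$$H(\bar q,\tilde q)=\big|1-\|\sqrt{\tilde q}\|_2\big|\le H(f,\tilde q).$$
Finally, $H^2(\bar q,\hat f)\le\|\bar q-\hat f\|_1\le2/n$. The triangle inequality gives the result. ∎

### A.3 Proof of Theorem 3

**Lemma 1.** *Let $f,q$ be densities with $q>0$ almost surely under $f$. Let $Z\sim f$ and $\ell=\log(f(Z)/q(Z))$. For $T\ge1$,*
$$\mathbb E\ell\le(3+T)H^2(f,q)+\mathbb E[\ell^2\mathbf 1_{\ell>T}],\qquad\mathbb E\ell^2\le(2+T)^2H^2(f,q)+\mathbb E[\ell^2\mathbf 1_{\ell>T}].$$

*Proof.* Put $u=1-e^{-\ell/2}$, so that $2\mathbb Eu=H^2(f,q)$ and $\mathbb Eu^2\le H^2(f,q)$. There are three cases.

* If $\ell\le0$, then $|\ell|\le2|u|$ and $\ell-2u=2(|u|-\log(1+|u|))\le u^2$.
* If $0<\ell\le T$, then $u\ge\ell/(2+\ell)$, so $\ell\le(2+T)u$. The series $\ell=2\sum_{j\ge1}u^j/j$ gives $\ell-2u\le u\ell\le(2+T)u^2$.
* If $\ell>T$, then $\ell-2u\le\ell^2$.

Taking expectations proves both bounds. ∎

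From now on, $\Theta$ and $(X,Y)$ are independent of each other and of the training sample. Let $Z=(A^\top X,B^\top Y)$. Write $f_0=f_\Theta$, $\hat f_0=\hat f_\Theta$ and $g_0=g$, and use the indices $1,2$ for their marginals. Evaluating each function at the corresponding part of $Z$, set
$$\lambda_j=\log(f_j/g_j),\qquad\ell_j=\log(f_j/\hat f_j),\qquad j=0,1,2.$$
Then $\iota:=\iota_\Theta(Z)=\lambda_0-\lambda_1-\lambda_2$, and $\hat\iota_\Theta(Z)-\iota=\ell_1+\ell_2-\ell_0$.

*Bounding the tails.* For fixed $x$, each coordinate of $\kappa_xA^\top x$ is $\mathcal N(0,|x|^2)$, with $\kappa_x$ as in Section A.1. Since $\mathbb E\kappa_x^{2j}\ge1$, the even moments of each coordinate of $A^\top x$ are at most the Gaussian ones. These coordinates are symmetric, so each exceeds $t|x|$ in absolute value with probability at most $2e^{-t^2/2}$.

In both classes, $\mathbb Ee^{|X|}+\mathbb Ee^{|Y|}\le C$. It follows that $\mathbb E[1/g(Z)]\le C$. Splitting according to whether $\max(|X|,|Y|)>\log n$ also gives $\mathbb P(Z\notin Q)\le C/n$.

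Theorems 1 and 2, together with data processing for the marginals, now give
$$\mathbb EH^2(f_j,\hat f_j)\le Cr_n\log^{4k+2}n,\qquad j=0,1,2.\tag{8}$$
By Cauchy–Schwarz and Theorem 1,
$$\mathbb Ee^{\lambda_0/2}\le\big(\mathbb E\|f_\Theta\|_2^2\big)^{1/2}\big(\mathbb E[1/g(Z)]\big)^{1/2}\le C.$$
Data processing for the divergence $\int f^{3/2}g^{-1/2}$ extends this bound to $\lambda_1$ and $\lambda_2$. We also have $\mathbb Ee^{-\lambda_j}\le1$. Using Hölder's inequality and $\hat f_j\ge g_j/n$, we obtain
$$\mathbb Ee^{|\iota|/6}\le C,\qquad\mathbb Ee^{\ell_j/2}\le C\sqrt n.\tag{9}$$
In particular, $\mathrm{SI}(P)=\mathbb E\iota\le C$ and $\mathbb E\iota^2\le C$.

Take $T=12\log n$. By (9), both $\mathbb E[\iota^2\mathbf 1_{\iota>T}]$ and $\mathbb E[\ell_j^2\mathbf 1_{\ell_j>T}]$ are at most $C/n$.

*Comparing with the oracle.* Apply Lemma 1 conditionally on $\Theta$ and the training sample, and then use (8). This gives
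$$\mathbb E\ell_j\le C\rho_n,\qquad\mathbb E\ell_j^2\le C\rho_n\log n.\tag{10}$$
Given the training sample, $\widehat{\mathrm{SI}}-\mathrm{SI}^\circ$ is an average of $n$ independent copies of $\ell_1+\ell_2-\ell_0$. The conditional mean of each $\ell_j$ is $\mathbb E_\Theta\mathrm{KL}(f_j\|\hat f_j)$, which is nonnegative. Therefore
$$\mathbb E|\widehat{\mathrm{SI}}-\mathrm{SI}^\circ|\le\sum_j\mathbb E\ell_j+\Big(\frac3n\sum_j\mathbb E\ell_j^2\Big)^{1/2}\le C\rho_n,$$
where we used $(\log n)/n\le\rho_n$.

*Bounding the variance of the oracle.* Apply Lemma 1 with $f=f_0$ and $q=f_1\otimes f_2$. Since $H^2\le\mathrm{KL}$, we get $\mathbb E\iota^2\le C\,\mathrm{SI}(P)\log^2n+C/n$. We already know that $\mathbb E\iota^2\le C$. The theorem follows from $\mathbb E|\mathrm{SI}^\circ-\mathrm{SI}(P)|\le(\mathbb E\iota^2/n)^{1/2}$ and $1/n\le\rho_n$. ∎

### A.4 Proof of Theorem 4

In this proof we rescale $A$ and $B$ to be orthonormal, which leaves SMI unchanged.

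For the energy class, it suffices to treat $d_x=\lfloor\alpha_x\rfloor+1$ and $d_y=\lfloor\alpha_y\rfloor+1$, both of which exceed $k$. Indeed, suppose $X$ lies in a subspace $E$ of dimension at least $k$. Projecting the columns of $A$ onto $E$ gives a basis of a uniformly random $k$-dimensional subspace of $E$. Mutual information depends only on that subspace, so linear isometric embeddings preserve SMI. They also preserve the class constraints.

In each of the two dimensions, fix a smooth density $\psi$ supported in the unit ball, and let $\psi_h$ be its rescaling to radius $h$. For $\theta\in[0,1]$ and $a,b\in\{0,1\}$, let
$$w_\theta(a,b)=\begin{cases}\theta/2,&a=b,\\(1-\theta)/2,&a\ne b.\end{cases}$$
Both marginals of $w_\theta$ are uniform. We use one family of distributions for each term of the bound. Within each family the laws of $X$ and of $Y$ are fixed, so knowing them does not help.

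*The first family.* Let $N=\lfloor n^{2k/(\beta+k)}\rfloor$, so that $N/n\asymp r_n$ and $N^{1+\beta/k}\le n^2$. Choose $\gamma_x,\gamma_y\ge0$ with $\gamma_x+\gamma_y=1$ as follows.

* For the energy class, take $\gamma_x=\beta/\alpha_x$ and $\gamma_y=\beta/\alpha_y$.
* For the Sobolev class, take a pair among $(1,0)$, $(0,1)$, $(\frac12,\frac12)$ for which $\gamma_xd_x+\gamma_yd_y+2s\max(\gamma_x,\gamma_y)=\beta$.

For a small constant $h\le1/2$, put $h_x=hN^{-\gamma_x/k}$ and $h_y=hN^{-\gamma_y/k}$. Given centers $x_{ja},y_{jb}$ and $\theta\in[0,1]^N$, let $P_\theta$ have density
$$\Big(1-\frac Nn\Big)\psi_h(x)\psi_h(y)+\frac1n\sum_{j=1}^N\sum_{a,b}w_{\theta_j}(a,b)\,\psi_{h_x}(x-x_{ja})\,\psi_{h_y}(y-y_{jb}).$$
We call the first component the *background* and the others the *cells* $(j,a,b)$. The four cells with index $j$ form *group* $j$.

Given the component label, $X$ and $Y$ are independent. Hence $\mathrm{SI}(P_\theta)$ is at most the entropy of that label. This entropy is at most $(N/n)\log(4en)$, which is at most $I_{\max}$ for large $n$.

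*Choosing the centers.* Draw all centers independently and uniformly from the balls of radius $1/2$. For any fixed slice, the projected centers have densities bounded by a constant $C_0$ that does not depend on $h$. The projected support of a given cell therefore meets

* that of the background or of another cell in its group with probability $O(h^k)$;
* that of a given cell in another group with probability $O(h_x^kh_y^k)=O(h^{2k}/N)$.

Fix $h$ so small that the expected number of components it meets is at most $1/10$. Call $j$ *exposed* in a slice if the projected support of cell $(j,0,0)$ meets that of no other component. By Markov's inequality, with probability at least $4/5$ over the centers,
$$\mathbb E_\Theta\,\#\{j\text{ exposed in }\Theta\}\ge N/2.\tag{11}$$

Now consider membership in the energy class. Pairs $(X,X')$ involving the background contribute at most $C$ to $\mathbb E|X-X'|^{-\alpha_x}$, because the background has a bounded density and $\alpha_x<d_x$. Pairs with distinct centers contribute at most $C$ on average over the centers, for the same reason. Pairs with the same center contribute at most
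$$CNn^{-2}h_x^{-\alpha_x}\le CN^{1+\beta/k}n^{-2}\le C.$$
The same bounds hold for $Y$. With probability at least $4/5$, both energies are therefore bounded by a constant. They do not depend on $\theta$.

For the Sobolev class, cells that intersect also intersect in every slice. So with probability at least $4/5$, at most $2N$ ordered pairs of distinct cells intersect. On this event, for each fixed integer $t\ge0$ and every $\theta$, the sum of the cells has squared Sobolev norm of order $t$ at most
$$CNn^{-2}h_x^{-d_x}h_y^{-d_y}\min(h_x,h_y)^{-2t}.$$
Hölder's inequality on the Fourier side interpolates between $t=0$ and $t=\lceil s\rceil$, and gives the same bound at $t=s$. That bound is at most $CN^{1+\beta/k}n^{-2}\le C$. The background also has bounded norm.

In either case, we can fix centers such that (11) holds and $P_\theta\in\mathcal P$ for every $\theta$, provided $L\ge L_0$.

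*Two priors.* Let $m=2\lceil\log n\rceil$. Let $\nu_\pm$ be the law of $(1-\cos\omega)/2$ when $\omega$ has density $(1\pm\cos m\omega)/(2\pi)$ on $[0,2\pi]$. The two laws have the same moments of every order below $m$. Put $\Phi(t)=t\log t$.

**Lemma 2.** *If $F$ is affine and nonnegative on $[0,1]$, then $\int\Phi(F)\,d(\nu_+-\nu_-)\ge0$. If $F(\theta)=v\theta$ with $v\ge0$, the integral equals $v/(m(m^2-1))$.*

*Proof.* The integral is the coefficient of $\cos m\omega$ in the Fourier series of $\Phi(F((1-\cos\omega)/2))$. By nonnegativity, we can write
$$F((1-\cos\omega)/2)=b(1-2t\cos\omega+t^2),\qquad b\ge0,\quad|t|\le1.$$
The expansion $\log(1-2t\cos\omega+t^2)=-2\sum_{j\ge1}t^j\cos(j\omega)/j$ holds in $L^2$. Multiplying out shows that the coefficient is
$$2b\,t^m\Big(\frac1{m(m-1)}-\frac{t^2}{m(m+1)}\Big).$$
It is nonnegative because $m$ is even. For $F(\theta)=v\theta$, take $b=v/4$ and $t=1$. ∎

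*Separating the means.* Let $f_{\theta,\Theta}$ be the density of a slice of $P_\theta$. It is bounded by $CN$ and supported in a fixed set of volume $V\le C$. Its marginals do not depend on $\theta$, so
$$\mathrm{SI}(P_\theta)=\text{const}+\mathbb E_\Theta\int\Phi(f_{\theta,\Theta}(z))\,dz.$$

Change the prior from $\nu_-^{\otimes N}$ to $\nu_+^{\otimes N}$ one coordinate at a time. At step $j$, the value $f_{\theta,\Theta}(z)$ is a nonnegative affine function of $\theta_j$. By Lemma 2, every $(\Theta,z)$ contributes a nonnegative change, however the cells overlap.

If $j$ is exposed, then $f_{\theta,\Theta}=\theta_jv$ on the projected support of cell $(j,0,0)$, where $\int v=1/(2n)$. That region contributes at least $1/(2nm^3)$. Summing over $j$ and using (11), the two prior means of $\mathrm{SI}(P_\theta)$ differ by
$$\Gamma\ge\frac N{4nm^3}\ge\frac{c\,r_n}{\log^3n}.\tag{12}$$

*Concentration under the priors.* Write $f_{\theta,\Theta}=u+v$, where now $v$ is the contribution of all of group $j$. Then $\int v=1/n$, and $u$ does not depend on $\theta_j$. Convexity of $\Phi$ and $\Phi(0)=0$ give
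$$\Phi(v)\le\Phi(u+v)-\Phi(u)\le v\,(1+\log(CN)).$$
By Jensen's inequality, $\int\Phi(v)\ge-n^{-1}\log(nV)$. Changing $\theta_j$ therefore changes $\mathrm{SI}(P_\theta)$ by at most $C(\log n)/n$.

By the Efron–Stein inequality, the variance under either prior is at most $CN(\log n)^2/n^2$. This is $o(\Gamma^2)$, because $N$ grows polynomially in $n$. Under each prior, $\mathrm{SI}(P_\theta)$ is thus within $\Gamma/4$ of its mean with probability $1-o(1)$.

*Indistinguishability.* Reveal the component label of every observation. Given the labels, the law of the observations does not depend on $\theta$. The law of the group indices does not depend on $\theta$ either.

Given the group indices, the probability of the bits $(a,b)$ is a product over groups. The factor for group $j$ is a polynomial in $\theta_j$ of degree at most $n_j$, the number of observations in that group. The two priors therefore give the same conditional law whenever all $n_j<m$. Since $n_j\sim\mathrm{Bin}(2n,1/n)$, the total variation distance between the two laws of the data is at most $N2^m/m!=o(1)$.

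Compare any estimator with the midpoint of the two prior means. The two error probabilities of this test sum to at least $1-o(1)$. Under one of the priors, the estimator thus misses $\mathrm{SI}(P_\theta)$ by at least $\Gamma/4$ with probability at least $1/2-o(1)$. By (12), the minimax risk is at least $c\,r_n/\log^3n$.

*The second family.* For $t\in[0,1/4]$, consider the density
$$\sum_{a,b}w_{1/2+t}(a,b)\,\psi_h\big(x-(a-\tfrac12)e_1\big)\,\psi_h\big(y-(b-\tfrac12)e_1\big),$$
and let $G(t)$ be its SMI. Choose the constant $h$ so that $|A^\top e_1|$ and $|B^\top e_1|$ both exceed $2h$ with probability at least $1/2$. These densities belong to $\mathcal P$ if $L_0$ is large enough.

The mutual information between the bits $a$ and $b$ lies in $[2t^2,4t^2]$. It is an upper bound on the mutual information of every slice, with equality on the event just described. Hence $t^2\le G(t)\le4t^2$. Moreover, $G$ is convex, since the density is affine in $t$ and its marginals are fixed.

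Take $t=\sqrt{I_{\max}}/8$ and $t'=t+1/(8\sqrt n)$. Then $t'\le2t$, so both $G(t)$ and $G(t')$ are at most $I_{\max}$. Convexity and $G(0)=0$ give
$$G(t')-G(t)\ge(t'-t)\frac{G(t)}t\ge\frac1{64}\sqrt{\frac{I_{\max}}n}.$$
By data processing, the KL divergence between the two laws of the sample is at most $2n\cdot\frac{16}3(t'-t)^2=\frac16$. Le Cam's two-point bound gives a risk of at least $c\sqrt{I_{\max}/n}$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎

### A.5 Proof of Corollary 2

If $\beta>3k$, then $\sqrt n\rho_n\to0$. Theorem 3 shows that $\sqrt n(\widehat{\mathrm{SI}}-\mathrm{SI}^\circ)\to0$ in probability. By (9), the central limit theorem applies to $\mathrm{SI}^\circ$.

The empirical standard deviation is $1$-Lipschitz in the empirical $L^2$ norm, and $\mathbb E(\hat\iota_\Theta(Z)-\iota)^2\to0$ by (10). Thus $\hat s^2\to\mathrm{Var}(\iota)$ in probability. Slutsky's lemma completes the proof. ∎

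### A.6 Proof of Corollary 3

Let each batch contain $2n$ observations. If each batch estimate lies in a given interval with probability at least $3/4$, then by Hoeffding's inequality the median lies in it with probability at least $1-\delta$.

For the first claim, Theorem 3 bounds the expected error by $C/\sqrt n$. This is at most $\varepsilon/4$ for $n\ge C\varepsilon^{-2}$, and Markov's inequality gives the required probability $3/4$.

For the second claim, use Theorem 3, the arithmetic–geometric mean inequality and $(\log n)^2/n\le\rho_n$ to get
$$\mathbb E|\widehat{\mathrm{SI}}-\mathrm{SI}(P)|\le\mathrm{SI}(P)/100+C\rho_n.$$
The stated sample size makes the last term at most $\varepsilon/100$. Each batch estimate is then within $(\mathrm{SI}(P)+\varepsilon)/25$ of $\mathrm{SI}(P)$ with probability at least $3/4$. This interval lies below $\varepsilon/2$ under independence, and above $\varepsilon/2$ when $\mathrm{SI}(P)\ge\varepsilon$. ∎
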